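# How Often and How Much: Exact Envy Bounds for Dominant Resource Allocation with Random Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When jobs are allocated before their resource requirements are known, some envy is unavoidable. We determine exactly how much. Suppose that $d$ users have independent requirements and that each user's dominant share per job varies by a factor of at most $\kappa$. We seek the smallest $\rho$ for which some allocation always makes each user envy each other user by a factor above $\rho$ with probability at most $p$. As $d$ grows, the answer tends to $\kappa^{\tau(p)}$, where $\tau(p)$ is the rotation number of an explicit piecewise Möbius map of the circle. The function $\tau$ is a devil's staircase that falls from $1$ at $p=1/4$ to $0$ at $p=3/4$. For each finite $d$, the exact exponent is obtained by rounding $\tau$ down to a fraction with denominator at most $d$. A Pareto-efficient, group strategy-proof algorithm attains it. The same map gives the exact trade-off between envy and sharing incentive. If only means and variances are known, the best envy factor is linear in $\kappa$ for every $p<1$.

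## 1. Introduction

Envy-freeness is one of the main reasons for using Dominant Resource Fairness (DRF) in shared computer systems: no user could run more jobs with another user's resources than with her own [3]. This guarantee depends on knowing what each job needs. Lei, Singla and Mehrotra [10] study the case in which job counts are fixed first, requirements are random, and capacities are enforced by chance constraints. Their notion of stochastic envy-freeness counts a user as envious only if she envies the same user in *every* scenario. It therefore permits envy in 99% of the scenarios, and by any factor. This paper asks how often, and by how much, one user must be allowed to envy another in their model.

For deterministic requirements, the picture is well understood. DRF is Pareto-efficient, envy-free and strategy-proof, and it satisfies sharing incentive [3]. It is also group strategy-proof [13]. Fairness on Dominant Shares (FDS) places DRF in a family of fairness–efficiency objectives [6], and [10] maximizes the worst-case expectation of these objectives. Recent work quantifies the welfare cost of strategy-proofness [11].

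Uncertainty has also been studied in other allocation models. Donahue and Kleinberg [2] compare fairness and utilization under random demand. Peters, Procaccia and Zhu [14] maximize the probability of envy-freeness in rent division. Igarashi and Oh [5] bound this probability for indivisible items with log-concave or symmetric random utilities. Kawase et al. [8] bound the probability of envy for each pair of agents, as we do, but their randomness comes from the mechanism.

The closest mathematical work concerns nontransitive dice [16, 17, 18]. Among $n$ independent random variables arranged in a cycle, the largest probability with which each can exceed its predecessor is

$$\pi_n=1-\frac{1}{4\cos^2(\pi/(n+2))},\tag{1}$$

which increases to $3/4$. See Bogdanov [1] and Komisarski [9] for this formula, and [15, 19] for further results on attainable winning probabilities. These results are ordinal. To our knowledge, the *margin* by which bounded variables can beat one another around a cycle has not been determined. It is this margin that governs the size of envy.

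### 1.1 Contributions

We find the optimal envy factor for every number of users and resources, every uncertainty ratio and every envy probability (Theorem 1). Formula (1) is recovered as the threshold at which the optimal factor becomes $1$. We then characterize the guarantees on envy and sharing incentive that can hold together (Theorem 2). We also show that applying DRF to a suitable geometric mean of quantiles is optimal when the number of users is unrestricted (Theorem 3). One circle map gives all three results, through its rotation number, its orbit of $0$ and its invariant measures, respectively.

A shortest path algorithm attains the bounds of Theorems 1 and 2 and is group strategy-proof (Theorem 4). Finally, we compute the value of information. The experiments in [10] suggest that means and variances nearly suffice for the expected FDS objective. For worst-case envy they do not, and the FDS optimum can be far from optimal even with full information.

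Section 2 gives the model and the circle map. Section 3 states the fairness results, and Section 4 gives the algorithm. Section 5 compares levels of information, and Section 6 concludes. All proofs are in the Appendix.

## 2. Model

We use the setting of [10]. There are $d\ge2$ users and $m\ge1$ resources. One job of user $j$ needs a random share $\eta_{ij}$ of resource $i$. Write $\eta_j=(\eta_{ij})_i$, let $\mu_j=\max_i\eta_{ij}$ be her dominant share per job, and let $\bar\mu_j=\operatorname{ess\,sup}\mu_j$.

An allocation $x\in(0,\infty)^d$ lists the numbers of divisible jobs and is chosen before the shares are realized. Given $\theta\in(0,1]$, it is *feasible* if

$$\operatorname{Prob}\Big(\sum_{j=1}^d\eta_{ij}x_j\le1\Big)\ge\theta\qquad\forall i=1,\dots,m.\tag{2}$$

A feasible $x$ is *Pareto-efficient* if no feasible $x'\ne x$ satisfies $x'\ge x$. Throughout, we fix an *uncertainty ratio* $\kappa>1$.

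**Assumption 1.** *Every $\eta_{ij}$ is bounded above and away from zero, and $\bar\mu_j/\kappa\le\mu_j\le\bar\mu_j$ almost surely.*

An instance is *independent* if $\eta_1,\dots,\eta_d$ are independent. The requirements of one user may be arbitrarily dependent across resources.

### 2.1 Probability and Size of Envy

With the realized bundle of user $k$, user $j$ could run $e_{jk}$ times as many jobs as with her own, where

$$e_{jk}=\min_i\frac{\eta_{ik}x_k}{\eta_{ij}x_j}\ \le\ \frac{\mu_kx_k}{\mu_jx_j}.\tag{3}$$

The inequality follows by taking $i$ to be a dominant resource of $j$.

**Definition 1.** *Let $p\in(0,1)$. An allocation is $(\rho,p)$-envy-free if $\operatorname{Prob}(e_{jk}>\rho)\le p$ for all $j\ne k$.*

Equalizing the peak shares $\bar\mu_jx_j$ gives $e_{jk}\le\kappa$ almost surely, so $\rho=\kappa$ is the trivial guarantee.

**Definition 2.** *An allocation has $\alpha$-sharing incentive if $x_j\ge\alpha/(d\bar\mu_j)$ for all $j$.*

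The benchmark $1/(d\bar\mu_j)$ is the number of jobs that $j$ is sure to run under an equal split. We do not use the condition $\mathbb E[\mu_j]x_j\ge1/d$ of [10], because it can be unattainable. With one resource, $\theta=1$ and independent nonconstant requirements, every feasible $x$ has $\sum_j\mathbb E[\mu_j]x_j<\sum_j\bar\mu_jx_j\le1$.

### 2.2 The Envy Exponent

For $p\in(0,1)$, define

$$T_p(a)=\begin{cases}\dfrac{1-p}{1-a},&0\le a\le p,\\[2mm]2-\dfrac pa,&p\le a\le1,\end{cases}\qquad T_p(a+1)=T_p(a)+1.\tag{4}$$

This is an increasing homeomorphism of $\mathbb R$. It induces the circle map $a\mapsto\{T_p(a)\}$ on $[0,1)$, where braces denote the fractional part. The first branch is the recursion behind the extremal nontransitive dice [1, 9]. The second branch accounts for the bounded range. Let

$$\tau(p)=\lim_{l\to\infty}T_p^l(0)/l$$

be the rotation number, where $T_p^l$ is the $l$-th iterate.

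**Proposition 1 (Devil's staircase).**

*(a) The function $\tau$ is continuous and nonincreasing, and $\tau(1-p)=1-\tau(p)$. It equals $1$ exactly on $(0,1/4]$ and $0$ exactly on $[3/4,1)$.*

*(b) For $n\ge2$, the largest $p$ with $\tau(p)=1/n$ is $\pi_n$. Hence $\tau(p)\sim\frac2\pi\sqrt{3/4-p}$ as $p\uparrow3/4$.*

*(c) The value $1/2$ is taken only at $p=1/2$. Every other rational in $(0,1)$ is taken on an interval of positive length, so $\tau$ is locally constant on a dense open set. For example,*
$$\tau^{-1}(1/3)=\Big[\tfrac{9-\sqrt{17}}8,\ \tfrac{\sqrt5-1}2\Big].$$

For $d$ users, define the *envy exponent*

$$\gamma_d(p)=\max\Big\{\frac hn:\ h,n\in\mathbb Z,\ 1\le n\le d,\ \frac hn\le\tau(p')\text{ for some }p'\in(p,1)\Big\}.\tag{5}$$

By continuity, $\tau(p)-1/d\le\gamma_d(p)\le\tau(p)$. By Proposition 1(b), $\gamma_d(p)=0$ if and only if $p\ge\pi_d$.

## 3. Stochastic Fairness Properties

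The results of this section are proved in Appendix D.

***Stochastic Envy-Freeness.*** Our main result identifies the best possible envy factor.

**Theorem 1.** *Fix $d,m,\kappa,\theta$ and $p$. Every independent instance has a feasible, Pareto-efficient allocation that is $(\kappa^{\gamma_d(p)},p)$-envy-free. There is an independent instance with no $(\rho,p)$-envy-free allocation for any $\rho<\kappa^{\gamma_d(p)}$.*

Thus the probability that one user envies another can always be kept at or below $3/4$, and no smaller constant works for all $d$. For $p<1/4$, nothing improves on the trivial factor $\kappa$, even with two users. The proof also settles the margin problem for dice.

**Corollary 1.** *Consider cycles of $n$ independent random variables, $2\le n\le d$, each confined to some interval of length $1$. The largest $\delta$ for which each variable can exceed its predecessor by at least $\delta$ with probability greater than $p$ is $\gamma_d(p)$.*

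***Stochastic Sharing Incentive.*** Envy-freeness and sharing incentive are compatible for deterministic requirements. Under uncertainty they conflict, and the orbit of $0$ describes the conflict exactly.

**Theorem 2.** *Let $\theta=1$ and $\gamma,\sigma\ge0$. The following are equivalent.*

*(i) Every independent instance, with any number of users, has a feasible $(\kappa^\gamma,p)$-envy-free allocation with $\kappa^{-\sigma}$-sharing incentive.*

*(ii) $\lceil T_p^l(0)\rceil\le l\gamma+\sigma$ for every integer $l\ge1$.*

*The implication from (ii) to (i) holds for every $\theta$.*

The case $l=1$ reads $\gamma+\sigma\ge1$. Exact sharing incentive therefore rules out any improvement on the factor $\kappa$, however close $p$ is to $1$. For $p\ge3/4$, the orbit stays below a fixed point in $(0,1)$, so $\gamma+\sigma\ge1$ is the only condition. For $p=\pi_n$, we have $T_p^n(0)=1$, and the conditions reduce to $\gamma\ge1/n$ and $\gamma+\sigma\ge1$.

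***A Quantile Version of DRF.*** The exponent $\tau(p)$ can be attained using a single number from each user. Let $\nu$ be any probability measure on $[0,1)$ that is invariant under the circle map. Define

$$\hat\mu_j=\exp\int\log q_j(a)\,\nu(da),\qquad q_j(a)=\inf\{t:\operatorname{Prob}(\mu_j\le t)>a\}.$$

**Theorem 3.** *In an independent instance, every allocation that equalizes $\hat\mu_jx_j$ across users is $(\kappa^{\tau(p)},p)$-envy-free.*

The number $\hat\mu_j$ depends on neither $\kappa$ nor $d$. By Theorem 1, no smaller exponent is valid for all $d$.

## 4. A Shortest Path Algorithm

Put $Z_j=\log_\kappa(\mu_j/\bar\mu_j)\in[-1,0]$. For $j\ne k$, define the *weight*

$$w_{jk}=\min\{t:\operatorname{Prob}(Z_k-Z_j>t)\le p\}.\tag{6}$$

Algorithm 1 starts from equal peak shares and scales down the users who would be envied too much. Finding potentials from an envy graph is a standard device; see, for example, Halpern and Shah [4]. The work here lies in bounding the cycles and paths of the graph.

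> **Algorithm 1.** *Input:* an independent instance, $p$, and an exponent $\gamma\ge\gamma_d(p)$.
>
> **Step 1:** Give each arc $j\to k$, $j\neq k$, the length $\gamma-w_{jk}$.
>
> **Step 2:** Let $y_k$ be the least length of a path that ends at $k$. The path may start anywhere and may have no arcs.
>
> **Step 3:** Return $x_k=t\kappa^{y_k}/\bar\mu_k$, with $t$ as large as (2) allows.

Step 2 takes $O(d^3)$ operations. In Step 3, $1/t$ is the largest of the $\theta$-quantiles of the $m$ loads at $t=1$. For deterministic requirements, the algorithm is DRF.

To discuss incentives, let each user report a distribution satisfying Assumption 1, and treat the reports as independent. A user who reports the law of $\eta'_j$ and is allotted $x'_j$ jobs receives the random bundle $x'_j\eta'_j$. This bundle *covers* $u$ jobs if $\eta'_j$ can be coupled with her true requirement so that $x'_j\eta'_j\ge u\eta_j$ almost surely.

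**Definition 3.** *A mechanism is group strategy-proof if no coalition can misreport so that every member's bundle covers the number of jobs she receives under truthful reporting, and some member's bundle covers more.*

This definition concerns the number of jobs a user is sure to run. We make no claim about users who maximize an expected number of jobs.

**Theorem 4.** *The graph in Algorithm 1 has no negative cycle. The output is feasible, Pareto-efficient and $(\kappa^\gamma,p)$-envy-free. It has $\kappa^{-\sigma}$-sharing incentive, where*
$$\sigma=\max_{0\le l<d}\big(\lceil T_p^l(0)\rceil-l\gamma\big)\le1.$$
*For fixed $\kappa,p,\theta$ and $\gamma$, the algorithm is group strategy-proof.*

The envy guarantee survives sampling, with a sample size that does not depend on $m$ or $\kappa$.

**Corollary 2.** *In an independent instance, draw $|\Omega|$ independent samples from each user, and run Algorithm 1 on the product of the empirical distributions. With probability at least $1-2d\,e^{-|\Omega|\epsilon^2/2}$, the output is $(\kappa^\gamma,p+\epsilon)$-envy-free under the true distribution.*

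Both results are proved in Appendix C.

## 5. The Value of Information

### 5.1 Alternative Models

With partial information, an allocation must be $(\rho,p)$-envy-free under every distribution in an ambiguity set. The *best factor* is the least $\rho$ that can be guaranteed for all ambiguity sets of a given type. Envy is invariant under scaling $x$, so feasibility does not affect this factor. Proofs are in Appendix E.

***Unknown Dependence.*** We first drop independence.

**Proposition 2.** *Suppose that each user's distribution is known and all couplings are possible. For every $d\ge2$, the best factor is $\kappa^{1/n}$, where $n=\lfloor1/(1-p)\rfloor$.*

***Mean and Variance Information.*** Next we take the ambiguity set of [10], in the favorable case where the means are known exactly.

**Proposition 3.** *Suppose that each $\eta_{ij}$ has a known range $[\ell_{ij},\kappa\ell_{ij}]$, a known mean and a known upper bound on its variance. For every $d\ge2$, the best factor is*
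$$1+(\kappa-1)\min\{1,(1-p)/p\}.$$
*Even if the variances are known exactly and the users are known to be independent, it is at least $1+(\kappa-1)(1-p)/6$.*

***Expected FDS with Full Information.*** For $\beta>1$ and $\lambda=(1-\beta)/\beta$, the parameters for which [10] states stochastic envy-freeness, the expected FDS objective is

$$-\mathbb E\Big[\Big(\sum_j(\mu_jx_j)^{1-\beta}\Big)^{1/\beta}\Big].\tag{7}$$

**Proposition 4.** *Fix $\beta>1$, $\theta$ and $p$. There is $C>0$ with the following property. For every $\kappa>1$, some independent instance with two users and one resource has*
$$\operatorname{Prob}\Big(e_{12}>\max\{1,\,C\kappa^{(\beta-1)/(2\beta-1)}\}\Big)>p$$
*at every maximizer of (7) subject to (2).*

For $\beta=2$, the value used in the experiments of [10], the factor grows at least like $\kappa^{1/3}$. On the same instances, Algorithm 1 attains the factor $1$ whenever $p\ge1/2$.

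### 5.2 Examples

***Levels of Information.*** Let $\kappa=16$ and $p=3/4$. The best factor is $6$ with means and variance bounds, $2$ with known marginal distributions, and $1$ if the users are also independent.

***Three Users.*** Proposition 1 gives the whole trade-off for $d=3$.

| $p$ | $(0,\frac14)$ | $[\frac14,\frac{\sqrt{17}-1}8)$ | $[\frac{\sqrt{17}-1}8,\frac12)$ | $[\frac12,\frac{\sqrt5-1}2)$ | $[\frac{\sqrt5-1}2,1)$ |
|---|---|---|---|---|---|
| Best factor | $\kappa$ | $\kappa^{2/3}$ | $\kappa^{1/2}$ | $\kappa^{1/3}$ | $1$ |

***Quantile Rules.*** When $\tau(p)$ is rational, $\nu$ can be taken uniform on a periodic orbit. Then $\hat\mu_j$ is the geometric mean of finitely many quantiles.

| $p$ | Quantile levels | Factor for any $d$ |
|---|---|---|
| $1/2$ | $0,\ 1/2$ | $\kappa^{1/2}$ |
| $2/3$ | $0,\ 1/3,\ 1/2,\ 2/3$ | $\kappa^{1/4}$ |
| $3/4$ | $1/2$ | $1$ |

The last row is the familiar median argument for the $3/4$ bound on nontransitive dice.

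## 6. Conclusions

For independent users with bounded random requirements, one circle map determines the optimal trade-off among the probability of envy, its size and sharing incentive. The optimum is compatible with Pareto-efficiency and group strategy-proofness. Quantiles of the dominant share suffice to attain it, whereas means and variances do not.

Two questions remain. Our extremal instances use two-point distributions, and smaller exponents may be possible for classes such as log-concave requirements. Also, the necessity part of Theorem 2 uses $\theta=1$. For $\theta<1$, pooling many independent users frees capacity, and the exact trade-off with sharing incentive is open.

---

# Appendix

## A. Properties of the Envy Exponent

We use the following classical facts [7, Chapters 4 and 11]. Let $T$ be an increasing homeomorphism of $\mathbb R$ with $T(a+1)=T(a)+1$.

- **(R1)** The rotation number $\lim_l T^l(a)/l$ exists and is independent of $a$. It is nondecreasing in $T$ and continuous under uniform convergence.
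- **(R2)** It equals $h/n$ if and only if $T^n(a)=a+h$ for some $a$. It is at least $h/n$ if $T^n(a)\ge a+h$ for some $a$.
- **(R3)** The induced circle map has an invariant probability measure. For each such measure $\nu$, the rotation number is $\int(T(a)-a)\,\nu(da)$.

***Proof of Proposition 1.*** *(a)* The value $T_p(a)$ is jointly continuous in $(p,a)$ and strictly decreasing in $p$. So $\tau$ is continuous and nonincreasing by (R1). Formula (4) gives $T_p(a)=1-T_{1-p}(-a)$, and hence $\tau(p)=1-\tau(1-p)$.

A fixed point of $T_p$ in $[0,1)$ is a solution $a<p$ of $a(1-a)=1-p$. One exists exactly when $p\ge3/4$. The rest follows from (R2) and symmetry.

*(b)* Let $p=\pi_n$ and $\phi=\pi/(n+2)$. As in the extremal dice of [9], put

$$a_j=\frac{\sin j\phi}{2\cos\phi\,\sin(j+1)\phi},\quad\text{so that}\quad1-a_j=\frac{\sin(j+2)\phi}{2\cos\phi\,\sin(j+1)\phi}=a_{n-j}\qquad(0\le j\le n).$$

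Then $a_0=0$, $a_n=1$, and $(1-a_j)a_{j+1}=1-p$ for $j<n$. Since $0<a_{j+1}\le1$, we get $a_j\le p$, so $T_p(a_j)=a_{j+1}$. In particular, the $a_j$ increase, $a_1=1-p$, $a_{n-1}=p$ and $\tau(p)=1/n$.

On $[0,a_1]$, the map $T_p^n$ uses the first branch $n-1$ times and then the second branch once. So $T_p^n-1$ is a Möbius self-map of this interval that fixes both endpoints. Its right derivative at $0$ is

$$\frac1p\prod_{j=0}^{n-2}\frac{a_{j+1}}{1-a_j}=\frac1p\cdot\frac{a_1\cdots a_{n-1}}{a_2\cdots a_n}=\frac{1-p}p\le1.$$

Such a map is the identity or is convex, so $T_p^n(a)\le a+1$ on $[0,a_1]$. The images of this interval under $T_p^0,\dots,T_p^{n-1}$ cover $[0,1]$, so the inequality holds everywhere. For $p'>p$ it becomes strict, and $\tau(p')<1/n$ by (R1) and (R2).

The asymptotic formula follows from monotonicity and the identity $3/4-\pi_n=\frac14\tan^2\phi$.

*(c)* Since $\pi_2=1/2$, part (b) and symmetry give $\tau^{-1}(1/2)=\{1/2\}$. Let $h/n\in(0,1)$ differ from $1/2$, and choose $p$ with $\tau(p)=h/n$. Then $p\ne1/2$.

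The ratio of the right derivative of $T_p$ to its left derivative is $(1-p)/p$ on $\mathbb Z\cup(p+\mathbb Z)$ and is $1$ elsewhere. By the chain rule, this ratio for $T_p^n$ at $0$ is a positive power of $(1-p)/p$, so it differs from $1$. Therefore $G_p(a)=T_p^n(a)-a-h$ is not identically zero, although it has a zero by (R2).

If $G_p$ is positive somewhere, then $G_{p'}$ takes both signs for all $p'$ slightly above $p$. If $G_p$ is negative somewhere, the same holds for all $p'$ slightly below $p$. In either case $\tau=h/n$ on an interval of positive length. Every interval on which $\tau$ is nonconstant contains such a level set, which proves the density claim.

Finally, suppose $\tau(p)=1/3$. There is a periodic orbit $a\mapsto b\mapsto c\mapsto a$ in $[0,1)$ with exactly one point, say $c$, in $[p,1)$. Thus

$$(1-a)b=(1-b)c=1-p,\qquad c(1-a)=p.$$

These equations give $(1-p)^2=pb(1-b)\le p/4$, that is, $p\ge(9-\sqrt{17})/8$. At equality, $(1-\sqrt p,\,1/2,\,\sqrt p)$ is such an orbit. The right endpoint is $\pi_3=(\sqrt5-1)/2$. $\square$

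## B. Bounds on the Envy Graph

In this appendix, $Z_1,Z_2,\dots$ are independent random variables in $[-1,0]$, with weights given by (6). Define

$$Q_j(a)=\inf\{t:\operatorname{Prob}(Z_j\le t)>a\}\quad(0\le a<1),\qquad Q_j(a+1)=Q_j(a)+1.$$

For $a\in[0,1)$, we have $Q_j(a)\in[-1,0]$ and

$$\operatorname{Prob}(Z_j<Q_j(a))\le a\le\operatorname{Prob}(Z_j\le Q_j(a)).\tag{8}$$

The first lemma explains the two branches of $T_p$.

**Lemma 1.** *For $j\ne k$ and every real $a$, we have $w_{jk}\le Q_k(T_p(a))-Q_j(a)$.*

*Proof.* The right side has period $1$ in $a$, so assume $a\in[0,1)$. Let $E$ be the event that $Z_k-Z_j$ exceeds the right side. We show that $\operatorname{Prob}(E)\le p$.

If $a<p$, put $b=T_p(a)\in(0,1)$. The event $\{Z_k\le Q_k(b),\ Z_j\ge Q_j(a)\}$ is disjoint from $E$. By (8) and independence, its probability is at least $b(1-a)=1-p$.

If $a\ge p$, put $b=T_p(a)-1=1-p/a\in[0,1)$. Then $E$ is the event

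$$(Z_k-Q_k(b))+(Q_j(a)-Z_j)>1.$$

Each summand is at most $1$, so both are positive on $E$. Hence $\operatorname{Prob}(E)\le(1-b)a=p$. $\square$

**Lemma 2.**

*(a) Let $\nu$ be invariant under the circle map, and put $N_j=\int_{[0,1)}Q_j\,d\nu$. Then $w_{jk}\le N_k-N_j+\tau(p)$.*

*(b) If $\operatorname{ess\,sup}Z_j=0$, every path with $l$ arcs that starts at $j$ has total weight at most $\lceil T_p^l(0)\rceil$.*

*Proof.* (a) Write $Q_k(T_p(a))=Q_k(\{T_p(a)\})+\lfloor T_p(a)\rfloor$. By invariance, the first term integrates to $N_k$. Again by invariance, the second integrates to $\int(T_p(a)-a)\,\nu(da)=\tau(p)$. Now integrate Lemma 1.

(b) Let the path end at $k$, and put $K=\lceil T_p^l(0)\rceil$. For $\epsilon\in(0,1)$, apply Lemma 1 to the successive arcs at the points $-\epsilon,T_p(-\epsilon),\dots$. The sum telescopes, so the total weight is at most

$$Q_k(T_p^l(-\epsilon))-Q_j(-\epsilon).$$

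Since $T_p^l(-\epsilon)<K$, the first term is at most $K-1$. Also, $Q_j(-\epsilon)=Q_j(1-\epsilon)-1\to-1$ as $\epsilon\downarrow0$. $\square$

Part (a) bounds the mean weight of every cycle by $\tau(p)$. To obtain $\gamma_d(p)$, we show that the total margin around a cycle can be rounded up to an integer. The proof combines two standard tools, reduction to two-point laws and threshold rounding.

**Lemma 3.** *Let $n\ge2$ and $p'>0$, and read indices modulo $n$. Suppose that $\operatorname{Prob}(Z_{j+1}-Z_j\ge t_j)\ge p'$ for all $j$. Then there are independent $\{0,1\}$-valued variables $B_j$ and integers $h_j$ such that*

$$\sum_jh_j\ge\sum_jt_j\qquad\text{and}\qquad\operatorname{Prob}(B_{j+1}-B_j\ge h_j)\ge p'\quad\forall j.$$

*Proof.* Fix all the laws except that of $Z_j$. The two probabilities that involve $Z_j$ form the vector $\mathbb E[f(Z_j)]$, where

$$f(z)=\big(\operatorname{Prob}(z-Z_{j-1}\ge t_{j-1}),\ \operatorname{Prob}(Z_{j+1}-z\ge t_j)\big).$$

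This vector lies in the convex hull of $f([-1,0])$. By Carathéodory's theorem, it lies in a possibly degenerate triangle with vertices in $f([-1,0])$. Move it in the direction $(1,1)$ until it reaches an edge. This replaces the law of $Z_j$ by a law on at most two points without lowering either probability.

After doing this for each $j$, we have $Z_j=z_j+g_jA_j$, with $g_j\in[0,1]$ and independent $A_j\in\{0,1\}$. Let

$$S_j=\{(u,v)\in\{0,1\}^2:\ z_{j+1}+g_{j+1}v-z_j-g_ju\ge t_j\},\qquad\varphi_j(g,g')=\min_{(u,v)\in S_j}(g'v-gu).$$

Then $\operatorname{Prob}((A_j,A_{j+1})\in S_j)\ge p'$ and $t_j\le z_{j+1}-z_j+\varphi_j(g_j,g_{j+1})$. Summing around the cycle gives

$$\sum_jt_j\le\sum_j\varphi_j(g_j,g_{j+1}).$$

The set $S_j$ is nonempty and is closed under decreasing $u$ or increasing $v$. There are five such sets. On $[0,1]^2$, the corresponding functions $\varphi_j$ are

$$g',\qquad0,\qquad g'-g,\qquad\min\{0,g'-g\},\qquad-g.$$

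Each of them satisfies $\varphi_j(g,g')=\int_0^1\varphi_j(\mathbf 1_{g>s},\mathbf 1_{g'>s})\,ds$. Hence there is an $s$ for which the integers $h_j=\varphi_j(\mathbf 1_{g_j>s},\mathbf 1_{g_{j+1}>s})$ have sum at least $\sum_jt_j$.

Put $B_j=\mathbf 1_{g_j>s}A_j$. Whenever $(A_j,A_{j+1})\in S_j$, we have $B_{j+1}-B_j\ge h_j$. $\square$

**Lemma 4.** *Every cycle through $n$ distinct variables, $2\le n\le d$, has total weight at most $n\gamma_d(p)$.*

*Proof.* Label the cycle $1,\dots,n$, and take any $t_j<w_{j,j+1}$. By (6), the hypothesis of Lemma 3 holds for some $p'>p$. Let $B_j$ and $h_j$ be given by that lemma, and fix $p''\in(p,p')$.

At level $p''$, the arc from $B_j-1$ to $B_{j+1}-1$ has weight at least $h_j$. Summing Lemma 2(a) around the cycle gives $h:=\sum_jh_j\le n\tau(p'')$. Since $h$ is an integer, (5) gives $\sum_jt_j\le h\le n\gamma_d(p)$. Let $t_j\uparrow w_{j,j+1}$. $\square$

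## C. Analysis of the Shortest Path Algorithm

***Proof of Theorem 4.*** Lemma 4 excludes negative cycles. Thus $y$ satisfies

$$y_k\le0,\qquad w_{jk}+y_k-y_j\le\gamma.\tag{9}$$

*Envy.* Since $\log_\kappa(\mu_kx_k/(\mu_jx_j))=Z_k-Z_j+y_k-y_j$, relations (6) and (9) give

$$\operatorname{Prob}(\mu_kx_k>\kappa^\gamma\mu_jx_j)\le p.\tag{10}$$

By (3), $x$ is $(\kappa^\gamma,p)$-envy-free.

*Efficiency.* The output is feasible by construction. Suppose that $x'\ge x$ and $x'\ne x$. By Assumption 1, there is $\delta>0$ such that every load under $x'$ is almost surely at least $1+\delta$ times the load under $x$. If $x'$ were feasible, $(1+\delta)x$ would be feasible too, contradicting the choice of $t$.

*Sharing incentive.* Because $y\le0$, the choice $t=1/d$ meets all capacities almost surely. So $t\ge1/d$. Lemma 2(b) gives $y_k\ge-\sigma$, and hence $x_k\ge\kappa^{-\sigma}/(d\bar\mu_k)$.

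To see that $\sigma\le1$, let $1\le l<d$ and $K=\lceil T_p^l(0)\rceil$. By continuity, $T_{p'}^l(0)>K-1$ for some $p'>p$. By (R2) and (5), $(K-1)/l\le\gamma_d(p)\le\gamma$.

*Incentives.* As in the proofs for DRF [3, 13], we show that a profitable deviation would hurt nobody and so would contradict efficiency.

Put $Y_j=\log_\kappa(\mu_jx_j)$, $\bar Y_j=\operatorname{ess\,sup}Y_j$ and $s=\log_\kappa t$. Let $W_{jk}$ be the quantile (6) for $Y_k-Y_j$. Then (9) says that $\bar Y_j\le s$ and $W_{jk}\le\gamma$. Call a path *tight* if it starts at a user with $\bar Y_j=s$ and has $W_{jk}=\gamma$ on every arc. Prefixes of shortest paths are shortest paths, so every user is the endpoint of a tight path.

Suppose that a coalition has a profitable deviation, and use primes for the resulting quantities. Put $\Delta_j=\log_\kappa(x'_j/x_j)$ for nonmembers and $\Delta_j=0$ for members. Then $Y'_j$ stochastically dominates $Y_j+\Delta_j$, with equality in law for nonmembers. By independence,

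$$W'_{jk}\ge W_{jk}+\Delta_k-\Delta_j\quad\text{if $j$ is a nonmember},\tag{11}$$

$$W'_{jk}\le W_{jk}+\Delta_k-\Delta_j\quad\text{if $k$ is a nonmember}.\tag{12}$$

First we show that $s'\ge s$. Take a path to a member that is tight for the truthful reports, and stop it at its first member. By (11), $\Delta$ is nonincreasing along this path. Its initial user $j$ therefore has $\Delta_j\ge0$, and $s'\ge\bar Y'_j\ge\bar Y_j=s$.

Next, let $k$ be a nonmember, and take a path to $k$ that is tight after the deviation. By (12), $\Delta$ does not decrease along arcs that enter nonmembers. If the path contains a member, starting from the last one gives $\Delta_k\ge0$. Otherwise, its initial user $j$ satisfies $s'=\bar Y_j+\Delta_j\le s+\Delta_j$, and again $\Delta_k\ge\Delta_j\ge0$.

Thus every user's new bundle covers her truthful job count, and one bundle covers more. Take the corresponding couplings independently across users. The reported loads satisfy (2) and dominate the true loads of some $x''\ge x$ with $x''\ne x$. This contradicts Pareto-efficiency. $\square$

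***Proof of Corollary 2.*** The empirical instance satisfies Assumption 1, so (10) holds for it. Let $\delta_j$ be the uniform distance between the true and empirical distribution functions of $\mu_j$.

Conditional on either variable, the event in (10) is a half-line in the other. Replacing the two empirical laws by the true laws, one at a time, therefore changes its probability by at most $\delta_j+\delta_k$, uniformly in $x$. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [12] gives $\operatorname{Prob}(\delta_j>\epsilon/2)\le2e^{-|\Omega|\epsilon^2/2}$. A union bound completes the proof. $\square$

## D. Proofs of the Stochastic Fairness Properties

The lower bounds come from orbits of the same map. For $a\in[0,1)$, a user of *type $a$* needs the share $1/\kappa$ of every resource with probability $a$, and the share $1$ of every resource otherwise. Her peak share is $1$.

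**Lemma 5.** *Let $p'>p$, $s\in\mathbb R$ and $s'=T_{p'}(s)$. If independent users $j$ and $k$ have types $\{s\}$ and $\{s'\}$, every $(\kappa^\gamma,p)$-envy-free allocation satisfies*

$$\lfloor s'\rfloor-\lfloor s\rfloor+\log_\kappa(x_k/x_j)\le\gamma.\tag{13}$$

*Proof.* Put $a=\{s\}$, $b=\{s'\}$ and $h=\lfloor s'\rfloor-\lfloor s\rfloor$.

If $a<p'$, then $h=0$ and $\operatorname{Prob}(\mu_k\ge\mu_j)=1-(1-a)b=p'$. If $a\ge p'$, then $h=1$ and $\operatorname{Prob}(\mu_k\ge\kappa\mu_j)=a(1-b)=p'$.

In both cases, $e_{jk}\ge\kappa^hx_k/x_j$ with probability $p'>p$. This forces (13). $\square$

***Proof of Theorem 1.*** The first claim is Theorem 4 with $\gamma=\gamma_d(p)$. For the second, if $\gamma_d(p)=0$, take identical deterministic users.

Otherwise, write $\gamma_d(p)=h/n$ with $2\le n\le d$, using $2/2$ for the value $1$. By (5) and Proposition 1(a), there is $p'>p$ with $\tau(p')=h/n$. By (R2), there is an orbit $s_{j+1}=T_{p'}(s_j)$ with $s_n=s_0+h$.

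Take independent users of types $\{s_0\},\dots,\{s_{n-1}\}$, and add $d-n$ deterministic users. For a $(\kappa^\gamma,p)$-envy-free allocation, summing (13) around the cycle gives $h\le n\gamma$. $\square$

***Proof of Corollary 1.*** Translating the variables does not change the total weight of a cycle, so Lemma 4 gives $\delta\le\gamma_d(p)$. If $\gamma_d(p)=0$, equal constants attain the bound.

Otherwise, use the orbit in the preceding proof and the variables $\log_\kappa\mu_j-\lfloor s_j\rfloor+jh/n$. The added constants agree at $j=0$ and $j=n$. By the computation in Lemma 5, each variable exceeds its predecessor by at least $h/n$ with probability $p'$. $\square$

***Proof of Theorem 2.*** Assume (ii). Dividing by $l$ and letting $l\to\infty$ gives $\gamma\ge\tau(p)\ge\gamma_d(p)$. Theorem 4 then gives (i) for every $\theta$.

Conversely, suppose that $K=\lceil T_p^l(0)\rceil>l\gamma+\sigma$ for some $l\ge1$. Choose $p'>p$ close to $p$ and $s_0\in(-1,0)$ close to $0$, so that the orbit $s_j=T_{p'}^j(s_0)$ satisfies $K-1<s_l<K$. Then $\lfloor s_l\rfloor-\lfloor s_0\rfloor=K$.

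Take one user of each type $\{s_1\},\dots,\{s_l\}$ and $d-l$ users of type $\{s_0\}$, all independent. Since $\theta=1$, feasibility means that the job counts sum to at most $1$. Suppose that an allocation as in (i) exists. Summing (13) along the orbit shows that each of the $d-l$ users receives at least

$$\kappa^{K-l\gamma}x_l\ \ge\ \kappa^{K-l\gamma-\sigma}/d$$

jobs. Hence $(1-l/d)\kappa^{K-l\gamma-\sigma}\le1$, which fails for large $d$. $\square$

***Proof of Theorem 3.*** We have $\hat\mu_j=\bar\mu_j\kappa^{N_j}$. By (3) and Lemma 2(a),

$$\log_\kappa e_{jk}\le Z_k-Z_j-N_k+N_j\le Z_k-Z_j-w_{jk}+\tau(p).$$

By (6), the right side exceeds $\tau(p)$ with probability at most $p$. $\square$

## E. Proofs for the Alternative Models

In the lower bounds of Propositions 2 and 3, each user needs the same share of every resource, and two users have identical known data. Given an allocation, we name these two users $j$ and $k$ so that $x_k\ge x_j$.

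***Proof of Proposition 2.*** Put $q_{j,l}=Q_j(l/n)$ for $0\le l<n$, and put $q_{j,n}=0$. Under any coupling, (8) gives

$$\operatorname{Prob}(Z_k\le q_{k,l+1},\ Z_j\ge q_{j,l})\ge\frac{l+1}n-\frac ln\ge1-p.$$

So $w_{jk}\le q_{k,l+1}-q_{j,l}$. Averaging over $l<n$ gives $w_{jk}\le M_k-M_j+1/n$, where $M_j=\frac1n\sum_{l<n}q_{j,l}$. As in the proof of Theorem 3, equalizing $\bar\mu_j\kappa^{M_j}x_j$ attains the factor $\kappa^{1/n}$.

For the lower bound, let $Z_j$ and $Z_k$ be uniform on $\{-1,-1+1/n,\dots,0\}$. Couple them by a cyclic shift. Then $Z_k-Z_j=1/n$ with probability $n/(n+1)>p$. $\square$

***Proof of Proposition 3.*** Let $\rho$ be the claimed best factor, and let $u_{ij}=\mathbb E[\eta_{ij}]$. Define

$$U_{ij}=\min\Big\{\kappa\ell_{ij},\ \ell_{ij}+\frac{u_{ij}-\ell_{ij}}p\Big\},\qquad L_{ij}=\max\Big\{\ell_{ij},\ \kappa\ell_{ij}-\frac{\kappa\ell_{ij}-u_{ij}}p\Big\}.$$

For any event $E$ of probability at least $p$, we have $L_{ij}\le\mathbb E[\eta_{ij}\mid E]\le U_{ij}$. Also, $U_{ij}-L_{ij}\le(\rho-1)\ell_{ij}$, so $U_{ij}\le\rho L_{ij}$.

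Set $x_j=t/\max_iL_{ij}$ for some $t>0$. Suppose that $E=\{e_{jk}>\rho\}$ has probability greater than $p$, and let $i$ maximize $L_{ij}$. Then

$$\rho t\ge U_{ik}x_k\ge\mathbb E[\eta_{ik}x_k\mid E]>\rho\,\mathbb E[\eta_{ij}x_j\mid E]\ge\rho t,$$

which is a contradiction.

For the lower bound, take $p'\in(p,1)$ with $p'\ge1/2$. Give both users the range $[1,\kappa]$, the mean $p'+(1-p')\kappa$ and the variance bound $\kappa^2$. The ambiguity set contains the law

$$(\mu_j,\mu_k)=\begin{cases}\big(1,\ 1+(\kappa-1)(1-p')/p'\big)&\text{with probability }p',\\(\kappa,1)&\text{otherwise.}\end{cases}$$

Letting $p'\downarrow\max\{p,1/2\}$ shows that no factor below $\rho$ can be guaranteed.

For the last claim, put $u=(1-p)/3$ and $c=u/(2(1-u))\in[u/2,u]$. Let $V\in\{0,1/2\}$ and $V'\in\{c,1\}$ be independent, each with mean $u$. Both have variance $u(1/2-u)$. Hence $\mu_j=1+(\kappa-1)V$ and $\mu_k=1+(\kappa-1)V'$ lie in $[1,\kappa]$ and have equal means and variances.

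The event $\{V=0,\ V'=c\}$ has probability at least $(1-2u)(1-u)>p$. On this event, $e_{jk}\ge1+(\kappa-1)u/2$. $\square$

***Proof of Proposition 4.*** Fix $0<\epsilon<\min\{\theta,1-p\}$. Let $\mu_1=1$. Let $\mu_2=1/\kappa$ with probability $\epsilon$, and $\mu_2=1$ otherwise. Constraint (2) becomes $x_1+x_2\le1$, and maximizing (7) means minimizing

$$(1-\epsilon)\big(x_1^{1-\beta}+x_2^{1-\beta}\big)^{1/\beta}+\epsilon\big(x_1^{1-\beta}+\kappa^{\beta-1}x_2^{1-\beta}\big)^{1/\beta}.$$

This function decreases in each variable and diverges at the axes. A minimizer therefore lies in the interior of the segment $x_1+x_2=1$, and the two partial derivatives agree there. With $z=x_2/x_1$ and $s=(\beta-1)/\beta$, this condition is

$$z^\beta=\frac{A_1+\kappa^{\beta-1}A_2}{A_1+A_2},\qquad A_1=\frac{1-\epsilon}{(z^{\beta-1}+1)^s},\quad A_2=\frac{\epsilon}{(z^{\beta-1}+\kappa^{\beta-1})^s}.$$

In particular, $1<z<\kappa$. It follows that $A_1+A_2\le z^{-(\beta-1)s}$ and $A_2\ge\epsilon2^{-s}\kappa^{-(\beta-1)s}$. Substituting these bounds and using $(\beta-1)(1-s)=s$ gives

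$$z^{1+s}>\epsilon(\kappa/2)^s.$$

Now $e_{12}=z$ with probability $1-\epsilon>p$, and $s/(1+s)=(\beta-1)/(2\beta-1)$. The claim holds with $C=(\epsilon2^{-s})^{1/(1+s)}$. $\square$
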